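# Robust Regression without Geometric Conflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO) was proposed for learning under both geometric perturbation and statistical contamination without discarding valid high-leverage samples. We prove that this goal can be met efficiently in linear regression, with no distributional assumption on the features as a whole and with noise that only has median zero. The data may contain an $\epsilon$ fraction of arbitrary outliers and a Wasserstein perturbation of size $\rho$. For any fixed even $k\ge4$, one polynomial-time estimator fits any certifiably hypercontractive group of mass $\alpha\gtrsim\epsilon^{1-1/k}$ with prediction error $O(\sigma_G+\rho/\alpha)$, where $\sigma_G$ is the group's own noise level. The estimator knows nothing about the group, and the other valid samples may have any geometry and any noise magnitudes. For a Gaussian component of an otherwise arbitrary mixture, the resulting rate is optimal in $\rho$ and within a factor $O(\sqrt k\,\epsilon^{-1/k})$ of optimal in $\epsilon$. A statistical query lower bound shows that a loss of this form is unavoidable, even when 99% of the clean features are standard Gaussian.

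## 1. Introduction

A sample far from the bulk of the data can be the most informative observation or the most damaging one. Huang, Lei & Shi (2026) call the failure to separate these cases *geometric conflation*. Their nested DRO addresses it by placing an optimistic $\phi$-divergence cleaning layer outside a pessimistic optimal transport layer, so that samples are judged by loss and not by position. They derive a dual formulation and a generalization bound for this objective. The objective is nonconvex, however, and they give no recovery guarantee under corruption.

Algorithmic robust statistics provides recovery guarantees, but it asks the entire clean design to satisfy a moment condition. A valid sample that violates the condition must be counted as an outlier. This leaves open the question behind nested DRO: *can an efficient learner use an informative group of samples that is hidden among both outliers and arbitrary valid data?*

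We answer this question affirmatively for linear regression. Our method scores each sample by how much the models that are still plausible *disagree* on it. A distant valid group is downweighted at first and regains its weight as the disagreement shrinks.

### 1.1. Contributions

(i) We introduce a convex cleaning step that nests a Burg-divergence reweighting and a transport penalty. It limits the influence of the samples uniformly over all surviving models (Theorem 3.2).

(ii) Our main result shows that iterating this step fits any regular group of mass $\alpha\gtrsim\epsilon^{1-1/k}$ to its own noise level, up to $\rho/\alpha$ (Theorem 4.1). The running time does not depend on $\alpha$, and the error involves no condition number.

(iii) We derive rates for mixture components (Corollary 4.2) and complement them with statistical and computational lower bounds (Section 5).

To our knowledge, this is the first polynomial-time guarantee that tolerates adversarial features while assuming regularity of only a small, unknown part of the clean design.

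### 1.2. Related Works

**Compound Corruption.** Outlier-robust Wasserstein DRO (Nietert et al., 2023) combines transport with total variation. Efficient estimators under both corruptions are known for means, distributions and principal components (Nietert et al., 2024; Pittas & Pensia, 2024). Li et al. (2025) solve Wasserstein DRO from contaminated data. These guarantees use moment bounds on the whole clean distribution.

**Efficient Robust Regression.** Klivans et al. (2018) introduced sum-of-squares regression for certifiably hypercontractive designs, and Bakshi & Prasad (2021) obtained the rate $\epsilon^{1-1/k}$. Pensia et al. (2020) filter the features before minimizing a robust loss. The closest result to ours is by Liu & Novikov (2024), who reach this rate when only part of the noise is small. They assume a well-conditioned design with certifiable moments, and noise independent of the design. All of these works constrain the entire design. We retain the exponent $1-1/k$ without that constraint. Our median condition is not comparable to the noise conditions in these papers.

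**Arbitrary Designs and Hidden Subsets.** Arbitrary features can be handled efficiently when corruption affects only labels at random locations (Chen et al., 2021). Regression depth tolerates corrupted features (Rousseeuw & Hubert, 1999; Gao, 2020), but no efficient algorithm for it is known in high dimension. List-decodable regression finds a hidden regular subset in time $d^{\mathrm{poly}(1/\alpha)}$ (Karmalkar et al., 2019), and there is evidence that this cost is necessary (Diakonikolas et al., 2021). We avoid it by using the validity of the remaining samples. Kelner et al. (2023) study a good design hidden among arbitrary valid rows for sparse recovery, without outliers.

## 2. Preliminaries

Throughout, $k=2p\ge4$ is even, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes a sufficiently large absolute constant.

### 2.1. Regression under Compound Corruption

The clean features $\bar x_1,\dots,\bar x_n\in\mathbb R^d$ are arbitrary fixed vectors of norm at most $X$. Only $\log X$ enters our bounds. The clean labels are
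$$\bar y_i=\langle\bar x_i,\theta^*\rangle+\xi_i,\qquad\|\theta^*\|\le B .$$
Let $s_1,\dots,s_n$ be independent uniform signs. We assume only that $s_i\xi_i\ge0$. The magnitudes $|\xi_i|$ may be chosen after all signs are revealed. This includes all independent noise with conditional median zero (Appendix C).

An adversary who sees everything then replaces the samples in a set $O$ and moves the others. The observed samples $(x_i,y_i)$ satisfy
$$|O|\le\epsilon n,\qquad\sum_{i\notin O}c_i\le\rho n,\qquad c_i\triangleq B\|x_i-\bar x_i\|+|y_i-\bar y_i|.\tag{1}$$
Thus $\rho$ is a 1-Wasserstein budget measured in label units. The learner knows $B$, $X$, $\epsilon\in(0,1/2]$ and $\rho\in(0,BX]$. We write $r_i(\theta)=y_i-\langle x_i,\theta\rangle$.

### 2.2. Sums of Squares and Regular Groups

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares (SoS). We use three classical facts:

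- Products of SoS polynomials are SoS.
- Nonnegative quadratic polynomials and nonnegative binary forms are SoS. In particular, $(a+b)^j\preceq2^{j-1}(a^j+b^j)$ for even $j$.
- A polynomial that is nonnegative on $[0,\infty)$ equals $f_0(t)+tf_1(t)$ with $f_0,f_1$ SoS. Substituting an SoS polynomial for $t$ therefore gives an SoS polynomial.

For a group $G\subseteq[n]$, define
$$\|v\|_G^2\triangleq\frac1{|G|}\sum_{i\in G}\langle\bar x_i,v\rangle^2,\qquad\sigma_G\triangleq\frac1{|G|}\sum_{i\in G}|\xi_i|.$$

**Definition 2.1.** For $1\le\kappa\le K$, the group $G$ is *$(\kappa,K)$-regular* if, as polynomials in $v$,
$$\frac1{|G|}\sum_{i\in G}\langle\bar x_i,v\rangle^4\preceq\kappa^4\|v\|_G^4,\qquad\frac1{|G|}\sum_{i\in G}\langle\bar x_i,v\rangle^k\preceq K^k\|v\|_G^k .$$

This is the usual certifiable hypercontractivity, required of $G$ alone. It is preserved by every linear map, so it does not restrict leverage. Large Gaussian samples satisfy it for any mean and covariance (Appendix C). Such certificates also exist for hypercontractive sub-Gaussian laws (Diakonikolas et al., 2024).

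## 3. Disagreement-Based Nested Cleaning

This section first explains why loss values are not a sufficient cleaning score. It then builds our replacement and states the algorithm.

### 3.1. The Limits of Loss-Based Cleaning

**Example 3.1.** Take $d=B=1$ and $\theta^*=0$. Half of the samples equal $(1,0)$, a fraction $1/2-\epsilon$ equal $(0,\pm Y)$, and the outliers equal $(Y,Y)$. Consider nested DRO with absolute loss and a total variation radius $\epsilon'<1/2-\epsilon$. For $\theta\in[0,1]$ its objective is
$$\big(1/2-\epsilon'-\epsilon\theta\big)Y+O(1+\rho),$$
and for $\theta<0$ it is at least $(1/2-\epsilon')Y$. Its minimizers therefore tend to $1$ as $Y\to\infty$, although half of the data lie exactly on the true line. For small $\epsilon$ and enough samples, Theorem 4.1 gives error $O(\rho)$ on this instance.

### 3.2. A Tractable Description of the Surviving Models

**The Confidence Set.** For weights $w\in[0,1]^n$, let $F_w(\theta)=\frac1n\sum_iw_i|r_i(\theta)|$. We maintain a list of *cuts* $(w,\tau)$ and the convex set
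$$\mathcal V=\{\theta:\|\theta\|\le B,\ F_w(\theta)\le\tau\text{ for every cut }(w,\tau)\}.$$

**The Relaxation.** Measuring disagreement over $\mathcal V$ would require maximizing a convex polynomial, so we relax $\mathcal V$. Consider linear functionals $L$ on polynomials in $\theta$ of degree at most $k+4$, with $L(1)=1$, together with splittings $L=L_i^++L_i^-$ for $i\in[n]$. Put
$$Z_i(f)=L_i^+(r_if)-L_i^-(r_if).$$
Let $\mathcal L$ be the set of those $L$ that have splittings with the following properties. Each $L_i^\pm$ is nonnegative on SoS polynomials of degree at most $k+4$. Moreover, for every SoS $f$ of degree at most $k+2$, every $i$ and every cut,
$$\pm L_i^\pm(r_if)\ge0,\qquad L(f\|\theta\|^2)\le B^2L(f),\qquad\frac1n\sum_iw_iZ_i(f)\le\tau L(f).\tag{2}$$

The splitting follows the sign of the residual, as in disjunctive programming (Balas, 1979), and $Z_i(f)$ stands for the expectation of $|r_i|f$. All constraints are linear matrix inequalities. Evaluation at any $\theta\in\mathcal V$ belongs to $\mathcal L$, since it can be assigned to $L_i^+$ or $L_i^-$ according to the sign of $r_i(\theta)$.

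### 3.3. Robust Reweighting from Disagreement

Fix a scale $H>0$ and an anchor $\theta_0\in\mathcal V$. The *disagreement score* of a feature vector under $L\in\mathcal L$ is
$$S_L(x)\triangleq\min_{e\in\mathbb R^d}\Big\{\epsilon^{-1}L\big(\langle x-e,\theta-\theta_0\rangle^k\big)+(2B\|e\|)^k\Big\}.\tag{3}$$
The cleaning step computes
$$\hat L\in\arg\max_{L\in\mathcal L}\sum_{i=1}^n\log\Big(1+\frac{S_L(x_i)}{H^k}\Big),\qquad w_i=\Big(1+\frac{S_{\hat L}(x_i)}{H^k}\Big)^{-1/k}.\tag{4}$$

**Theorem 3.2** (Uniformly Bounded Influence)**.** *Problem (4) maximizes a continuous concave function over a compact convex set. The function $N=S_{\hat L}^{1/k}$ is a seminorm with $N(x)\le2B\|x\|$. For all $\theta,\theta'\in\mathcal V$,*
$$\frac1n\sum_{i=1}^n\Big(|w_i\langle x_i,\theta-\theta'\rangle|-3H\Big)_+\le2\epsilon H.\tag{5}$$

Appendix A contains the proof. By (5), no set of $\epsilon n$ samples can change the comparison between two surviving models by more than $5\epsilon H$.

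**The Statistical Layer.** For the Burg generator $\phi(u)=u-1-\log u$, we have $\log(1+t)=\min_{u>0}\{ut+\phi(u)\}$. Thus (4) contains an optimistic $\phi$-divergence reweighting, with solution $u_i=w_i^k$. Its optimality condition is that of a log-optimal portfolio (Bell & Cover, 1988). Downweighting by leverage goes back to Mallows (1975), and measuring disagreement over a version space comes from active learning (Cohn et al., 1994).

**The Geometric Layer.** The minimization over $e$ makes the weights insensitive to small displacements. It keeps the adversary from cheaply correlating the weights with the noise signs, and it is why no factor $\epsilon^{-1/k}$ multiplies $\rho$ below.

### 3.4. Algorithm

---
**Algorithm 1** Regression by Disagreement-Based Cleaning

1. **Input:** samples, $k,B,X,\epsilon,\rho$.
2. **Initialize:** no cuts, and $J=\lceil\log_2(BX/(\epsilon\rho))\rceil$.
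3. Perform $J$ sweeps. In each sweep, for $H=\rho,2\rho,4\rho,\dots,2^J\rho$:
   - Choose any $\theta_0\in\mathcal V$ and compute $w$ by (4).
   - Add the cut $(w,\tau)$ with $\tau=\min_{\mathcal V}F_w+10(\epsilon H+\rho)$.
4. **Output:** any $\hat\theta\in\mathcal V$.
---

The set $\mathcal V$ is never empty, because each cut keeps a minimizer of $F_w$. The algorithm solves $O(J^2)$ convex programs of size $\mathrm{poly}(n,(d+1)^k,J)$. As is customary for SoS algorithms, we treat these programs as solved exactly.

## 4. Recovery Certificate

**Theorem 4.1** (Recovery on a Hidden Group)**.** *Let $\delta\in(0,1)$ and*
$$n\ge\frac C{\epsilon^2}\Big(kd^k\log\frac{2dBX}{\epsilon\rho}+\log\frac1\delta\Big).\tag{6}$$
*Let $G$ be any $(\kappa,K)$-regular group, chosen independently of the signs, with*
$$\alpha\triangleq|G|/n\ \ge\ C\kappa^3K\,\epsilon^{1-1/k}.$$
*With probability at least $1-\delta$ over the signs, for all noise magnitudes and all corruptions satisfying (1), Algorithm 1 returns $\hat\theta$ with*
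$$\|\hat\theta-\theta^*\|_G\le C\kappa^6\Big(\sigma_G+\frac\rho\alpha\Big).$$

Appendix B contains the proof.

**Leverage Is Preserved.** The error is measured in the norm of $G$. A group that lies a hundred times farther out therefore gives a parameter bound that is a hundred times smaller. Its complement may be almost all of the data, and nothing is assumed about it beyond the signs of its noise.

**Many Groups at Once.** The algorithm does not use $G$, $\alpha$, $\sigma_G$, $\kappa$ or $K$. By a union bound, the same output works for any $e^{d^k}$ prescribed groups at no extra cost in the order of (6). Different groups can therefore determine different directions of $\theta^*$.

Applying the theorem to the samples whose noise is nearest to its median gives accuracy far below the noise level.

**Corollary 4.2** (A Component of an Arbitrary Mixture)**.** *Let the clean samples be i.i.d. from a mixture in which every component has noise with conditional median zero. Suppose that one component has weight $\pi$ and features $x\sim\mathcal N(\mu,\Sigma)$, for any $\mu$ and $\Sigma$. Let $\omega(\gamma)$ bound the absolute values of its conditional noise quantiles at levels in $[\frac12-\gamma,\frac12+\gamma]$. Assume (6) with $\delta=0.01$, assume $n\ge C(2kd)^k/\epsilon$, and let $X$ bound all clean features with probability $0.99$. Then for each $\gamma\in[C\sqrt k\,\epsilon^{1-1/k}/\pi,\ 1/4]$, with probability at least $0.9$,*
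$$\mathrm{err}\triangleq\big(\mathbb E_{x\sim\mathcal N(\mu,\Sigma)}\langle x,\hat\theta-\theta^*\rangle^2\big)^{1/2}=O\Big(\omega(\gamma)+\frac\rho{\pi\gamma}\Big).$$
*In particular, suppose that this range is nonempty and $\omega(\gamma)=O(\sigma\gamma)$, as for $\mathcal N(0,\sigma^2)$ noise. Then*
$$\mathrm{err}=O\Big(\frac{\sqrt k\,\sigma\,\epsilon^{1-1/k}}\pi+\sqrt{\frac{\sigma\rho}\pi}+\frac\rho\pi\Big).\tag{7}$$

Appendix C contains the proof. No term in (7) involves both $\epsilon$ and $\rho$, so the two kinds of corruption decouple in the error itself.

## 5. Lower Bounds

The next two results use standard methods to show how close (7) is to optimal.

**Proposition 5.1** (Statistical Limit)**.** *For every estimator and every $n$, there are a one-dimensional mixture as in Corollary 4.2, with $\mathcal N(0,\sigma^2)$ noise, and a corruption satisfying (1), such that with probability at least $3/8$,*
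$$\mathrm{err}\ge\tfrac18\max\big\{\sigma\epsilon/\pi,\ \sqrt{\sigma\rho/\pi},\ \rho/\pi\big\}.$$

Only the factor $\sqrt k\,\epsilon^{-1/k}$ remains. A statistical query (SQ) algorithm with tolerance $\eta$ accesses a distribution through expectations of $[-1,1]$-valued functions, each answered within $\eta$.

**Theorem 5.2** (Computational Limit)**.** *For every even $k\ge4$ there is $c_k>0$ with the following property. For $\epsilon\le c_k$ and $d\ge d_0(k,\epsilon)$, there is a family of distributions $(1-\epsilon)\mathbb P_v+\epsilon\mathbb O_v$ such that:*

*(i) Under $\mathbb P_v$, the features have an $\mathcal N(0,I_d)$ component of weight $0.99$, and $y=\langle x,\theta_v\rangle+\xi$ with independent standard logistic noise.*

*(ii) Any SQ algorithm with tolerance $d^{-k/8}$ that achieves $\|\hat\theta-\theta_v\|\le c_k\epsilon^{1-1/k}/2$ with probability $2/3$ on every member makes $e^{\Omega(\sqrt d)}$ queries.*

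Appendices D and E contain the proofs.

**The Cost of Valid Samples.** Tolerance $d^{-k/8}$ corresponds to about $d^{k/4}$ samples. Theorem 5.2 is thus evidence that our tradeoff between error $\epsilon^{1-1/k}$ and resources $d^{O(k)}$ is correct up to the constant in the exponent of $d$. For purely $\mathcal N(0,I_d)$ features, a fixed polynomial suffices for error $O(\epsilon\sqrt{\log(1/\epsilon)})$ (Pensia et al., 2020). The difference comes from one percent of correctly labeled samples.

## 6. Conclusion

Geometric conflation can be avoided in polynomial time for linear regression. A regular group determines the predictions on its own features once it outnumbers the outliers by a factor of order $\epsilon^{-1/k}$, whatever the geometry of the other valid data. The semidefinite programs are large, and we have not optimized the constants or the sample size (6). Practical implementations and extensions to classification remain open.

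## A. Proof of Theorem 3.2

**Step 1: Compactness.** For $\|\theta_1\|\le B$,
$$4B^2-\|\theta-\theta_1\|^2=2(B^2-\|\theta\|^2)+2(B^2-\|\theta_1\|^2)+\|\theta+\theta_1\|^2 .$$
By (2) and induction, every $L\in\mathcal L$ satisfies
$$L(\|\theta-\theta_1\|^{2j})\le(2B)^{2j}\qquad(2j\le k+4).\tag{8}$$
Since $0\le L_i^\pm\le L$ on SoS polynomials, Cauchy–Schwarz bounds all moments of $L$ and $L_i^\pm$. Hence $\mathcal L$ is the projection of a compact convex set.

**Step 2: The Score.** The map $x\mapsto L(\langle x,\theta-\theta_0\rangle^k)$ is nonnegative. It is convex, because its second derivative in a direction $u$ is
$$k(k-1)\,L\big(\langle x,\theta-\theta_0\rangle^{k-2}\langle u,\theta-\theta_0\rangle^2\big)\ge0.$$
So the objective in (3) is strictly convex in $e$ and has a unique minimizer. Comparison with $e=x$ shows that this minimizer has $\|e\|\le\|x\|$ and that $S_L(x)\le(2B\|x\|)^k$.

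As a function of $x$, the infimal convolution $S_L$ is nonnegative, convex, even and homogeneous of degree $k$. Its $k$-th root is therefore a seminorm. As a function of $L$, it is a minimum of affine functions over a compact set of $e$, so it is continuous and concave. The same holds for the objective in (4).

**Step 3: Optimality.** Let $e_i$ be the minimizer for $\hat L$ and $x_i$, and fix $\theta\in\mathcal V$. The derivative of the objective at $\hat L$, in the direction of evaluation at $\theta$, is nonpositive. By Danskin's theorem, this says that
$$\sum_iw_i^k\langle x_i-e_i,\theta-\theta_0\rangle^k\le\sum_iw_i^k\,\hat L\big(\langle x_i-e_i,\cdot-\theta_0\rangle^k\big).$$
The right side is at most $\epsilon\sum_iw_i^kN(x_i)^k\le\epsilon nH^k$, since $w_iN(x_i)\le H$.

**Step 4: The Tail.** For $\theta,\theta'\in\mathcal V$, put $a_i=w_i\langle x_i-e_i,\theta-\theta'\rangle$. Step 3 and Minkowski's inequality give $\frac1n\sum_ia_i^k\le\epsilon(2H)^k$. Also,
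$$|w_i\langle e_i,\theta-\theta'\rangle|\le2Bw_i\|e_i\|\le w_iN(x_i)\le H.$$
The $i$-th summand in (5) is therefore at most $(|a_i|-2H)_+\le a_i^k/(2H)^{k-1}$. Averaging proves (5). ∎

## B. Proof of Theorem 4.1

We first isolate one event concerning the signs. On that event, $\theta^*$ survives every cut and each sweep halves a certified error bound.

**Step 1: Uniform Cancellation of the Signs.** For $a\ge0$, let $\Phi_H(a,t)$ be $t(1+(a/H)^k)^{-1/k}$ clipped to $[-3H,3H]$. It is 1-Lipschitz in $t$. The unclipped value $u$ satisfies $|\partial u/\partial a|\le|u|/H$, so $\Phi_H$ is 3-Lipschitz in $a$.

Let $\mathcal T$ consist of the order-$k$ tensors $T$ with entries in $[-1,1]$ whose form $T(x)=\langle T,x^{\otimes k}\rangle$ is nonnegative. Define
$$N_T(x)=2B\min_{\|e\|\le\|x\|}\big\{\epsilon^{-1}T(x-e)+\|e\|^k\big\}^{1/k}.$$
Every seminorm $N$ used by the algorithm equals $N_T$ for $T=\hat L((\theta-\theta_0)^{\otimes k})/(2B)^k$. This tensor lies in $\mathcal T$ by (8), because $\pm m(v)\preceq\|v\|^k$ for each monomial $m$ of degree $k$.

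We claim that, with probability at least $1-\delta$,
$$\frac1n\sum_{i\in I}s_i\,\Phi_H\big(N_T(\bar x_i),\langle\bar x_i,v\rangle\big)\le2\epsilon H\tag{9}$$
for all $T\in\mathcal T$, all $\|v\|\le2B$, all $J+1$ scales $H$, and both $I=[n]$ and $I=[n]\setminus G$.

If $T,T'\in\mathcal T$ differ by at most $\zeta$ entrywise, their forms differ by at most $\zeta(2\sqrt dX)^k$ on vectors of norm at most $2X$. Hence
$$|N_T(\bar x_i)-N_{T'}(\bar x_i)|\le4\sqrt d\,BX(\zeta/\epsilon)^{1/k}.$$
Take a net of $\mathcal T$ with $\zeta=\epsilon\,(\epsilon\rho/(24\sqrt dBX))^k$, and an $\epsilon\rho/(2X)$-net of the ball of radius $2B$. Rounding to these nets changes each summand in (9) by at most $\epsilon\rho\le\epsilon H$. The product of the nets has log-cardinality $O(kd^k\log(2dBX/(\epsilon\rho)))$.

At a fixed net point, Hoeffding's inequality shows that the average exceeds $\epsilon H$ with probability at most $e^{-n\epsilon^2/18}$. A union bound and (6) prove the claim. We assume (9) from now on.

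**Step 2: The True Model Survives.** Consider an iteration at scale $H$ that starts with $\theta^*\in\mathcal V$, and put $\Delta=10(\epsilon H+\rho)$. We show that, for both choices of $I$,
$$\frac1n\sum_{i\in I\cup O}w_i\big(|r_i(\theta)|-|r_i(\theta^*)|\big)\ge-\Delta\qquad\text{for all }\theta\in\mathcal V.\tag{10}$$

Let $v=\theta-\theta^*$ and $g(x)=\Phi_H(N(x),\langle x,v\rangle)$. Since $N$ and $\langle\cdot,v\rangle$ are $2B$-Lipschitz, $g$ is $8B$-Lipschitz. The clipping errors $o_i=|w_i\langle x_i,v\rangle-g(x_i)|$ sum to at most $2\epsilon Hn$, by (5).

For $i\notin O$, we have $|r_i(\theta^*)-\xi_i|\le c_i$ and $s_i\xi_i=|\xi_i|$. Thus
$$|r_i(\theta)|\ge s_ir_i(\theta)\ge|r_i(\theta^*)|-2c_i-s_i\langle x_i,v\rangle .$$
So the $i$-th summand in (10) is at least $-s_ig(\bar x_i)-o_i-10c_i$. For $i\in O$, it is at least $-|w_i\langle x_i,v\rangle|\ge-3H-o_i$. Finally, (9) and $|g|\le3H$ give $\sum_{i\in I\setminus O}s_ig(\bar x_i)\le5\epsilon Hn$. Adding these bounds proves (10).

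Taking $I=[n]$, we see that the new cut satisfies
$$F_w(\theta^*)\le\tau\le F_w(\theta^*)+\Delta.\tag{11}$$
By induction, $\theta^*\in\mathcal V$ throughout the algorithm.

**Step 3: Contraction.** Define
$$t_i(\theta)=\langle\bar x_i,\theta-\theta^*\rangle,\quad q(\theta)=\|\theta-\theta^*\|_G^2,\quad\beta=\frac1{12\kappa^4},\quad b=\frac{\sigma_G+\rho/\alpha}\beta,\quad M=\epsilon^{-1/k}.$$
Call a radius $R$ *certified* if $L(q^p)\le R^k$ for all $L\in\mathcal L$. A certified radius bounds $\|\theta-\theta^*\|_G$ on $\mathcal V$, and it stays certified when cuts are added.

**Lemma B.1.** *Suppose that $R\ge R_*\triangleq2200\kappa^2b$ is certified and that $6\kappa KMR\le H\le12\kappa KMR$. Then $R/2$ is certified after the iteration at scale $H$.*

*Proof.* **(a) Most of $G$ keeps its weight.** Regularity and the certificate give
$$\frac1{|G|}\sum_{i\in G}\hat L\big(\langle\bar x_i,\theta-\theta_0\rangle^k\big)\le2^{k-1}K^k\big(\hat L(q^p)+\|\theta_0-\theta^*\|_G^k\big)\le(2KR)^k .$$
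Obtain $G'$ from $G$ by deleting three sets of indices:

- those in $O$;
- those outside $O$ with $|\xi_i|+c_i>b$;
- those with $\hat L(\langle\bar x_i,\theta-\theta_0\rangle^k)>(2KR)^k/\beta$.

Each set has at most $\beta|G|$ elements. This follows from the assumption on $\alpha$ for the first set, and from Markov's inequality for the other two.

Let $i\in G'$. Taking $e=0$ in (3) and using $\beta^{-1/k}\le2\kappa$, we get
$$N(x_i)\le N(\bar x_i)+2c_i\le4\kappa KMR+2b\le H.$$
Hence $w_i\ge1/2$.

Write $\operatorname{av}$ for $\frac1{|G|}\sum_{i\in G'}$. By Cauchy–Schwarz and regularity, the deleted indices contribute at most $\sqrt{3\beta}\,\kappa^2q=q/2$ to $q$. Therefore
$$q/2\preceq\operatorname{av}t_i^2,\qquad\operatorname{av}t_i^4\preceq\kappa^4q^2.\tag{12}$$

**(b) The new cut controls the absolute residuals on $G'$.** Take any $L$ in the updated set $\mathcal L$, with its splittings. Put $\mu_j=L(q^j)$ and $u=\mu_{p+1}^{1/(p+1)}$. For $a>0$ and $0\le j\le p+1$, the weighted AM–GM inequality and the third fact in Section 2.2 give
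$$q^j\preceq\tfrac j{p+1}\,a^{j-p-1}q^{p+1}+\big(1-\tfrac j{p+1}\big)a^j.$$
If $u=0$, letting $a\downarrow0$ gives $\mu_p=0$, and there is nothing to prove. Otherwise $a=u$ gives $\mu_j\le u^j$.

We now reweight $L$ by an SoS polynomial, a device from Barak et al. (2017). Set
$$\tilde\theta=\frac{L(q^{p+1}\theta)}{\mu_{p+1}},\qquad z_i=\frac{Z_i(q^{p+1})}{\mu_{p+1}}.$$
Apply (2) with $f=q^{p+1}$, which has degree $k+2$. The first constraint gives $|r_i(\tilde\theta)|\le z_i$. The second, together with $L(f\|\theta-\tilde\theta\|^2)\ge0$, gives $\|\tilde\theta\|\le B$. The third then shows that $\tilde\theta$ satisfies every cut, so (10) applies to it.

For $I=[n]\setminus G$, the complement of $I\cup O$ is $G\setminus O$. By (10) and (11),
$$\frac1n\sum_{i\in G\setminus O}w_iz_i\le\tau-\frac1n\sum_{i\in I\cup O}w_i|r_i(\tilde\theta)|\le\frac1n\sum_{i\in G\setminus O}|r_i(\theta^*)|+2\Delta\le\alpha\sigma_G+\rho+2\Delta .$$
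Since $w_i\ge1/2$ on $G'$, it follows that
$$\operatorname{av}Z_i(q^{p+1})\le A\mu_{p+1},\qquad A\triangleq2b+4\Delta/\alpha.\tag{13}$$

**(c) Absolute residuals control the moments of $q$.** For $i\in G'$, let
$$h_i=r_i+t_i=\xi_i+(y_i-\bar y_i)-\langle x_i-\bar x_i,\theta\rangle .$$
We have $h_i^2\preceq2(|\xi_i|+|y_i-\bar y_i|)^2+2\|x_i-\bar x_i\|^2\|\theta\|^2$. So for every SoS $f$ of degree at most $k+2$,
$$L(fh_i^2)\le2b^2L(f)\le A^2L(f).$$
Combine this with (12), $t_i^2\preceq2r_i^2+2h_i^2$ and $r_i^4\preceq8t_i^4+8h_i^4$. We obtain
$$\operatorname{av}L(q^pr_i^2)\ge\tfrac14\mu_{p+1}-A^2\mu_p,\qquad\operatorname{av}L(q^{p-2}r_i^4)\le8\kappa^4\mu_p+8A^4\mu_{p-2}.\tag{14}$$

Next use the identity
$$\lambda^3z-\lambda^2z^2+z^4=z\,\lambda\big((\lambda-z)^2+z^2\big)+z^2(\lambda-z)^2$$
with $\lambda=q/(8A)$ and $z=\pm r_i$, and multiply it by $64A^2q^{p-2}$. The right side becomes $\pm r_if_1+f_2$, where $f_1$ and $f_2$ are SoS of degree at most $k+2$. It is therefore nonnegative under $L_i^\pm$. Adding the two resulting inequalities gives
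$$L(q^pr_i^2)\le\frac{Z_i(q^{p+1})}{8A}+64A^2L(q^{p-2}r_i^4).$$
Apply $\operatorname{av}$ and insert (13) and (14):
$$\tfrac18\mu_{p+1}\le(1+512\kappa^4)A^2\mu_p+512A^6\mu_{p-2}.$$
If $u\ge A^2$, the right side is at most $1025\kappa^4A^2u^p$, so $u\le8200\kappa^4A^2$. The same bound is trivial if $u<A^2$.

Finally, $b\ge12\rho/\alpha$ and $H\le12\kappa KMR$ give $A\le6b+480\kappa K\epsilon^{1-1/k}R/\alpha$. Hence, for $C\ge2\cdot10^5$,
$$\sqrt u\le91\kappa^2A\le546\kappa^2b+43680\,\frac{\kappa^3K\epsilon^{1-1/k}}\alpha\,R\le\frac R2 .$$
Thus $L(q^p)\le u^p\le(R/2)^k$. ∎

**Step 4: Iteration.** Since $q\preceq X^2\|\theta-\theta^*\|^2$, inequality (8) shows that $2BX$ is certified at the start. If $R_*\ge2BX$, we are done.

Otherwise, consider any $R\in[R_*,2BX]$. We have $6\kappa KMR\ge\rho$. The assumption on $\alpha$ gives $\kappa KM\le1/(C\epsilon)$, so $12\kappa KMR\le BX/\epsilon\le2^J\rho$. Every sweep therefore contains a scale to which Lemma B.1 applies.

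By induction, $\max\{R_*,2^{1-j}BX\}$ is certified after $j$ sweeps. Since $2^{1-J}BX\le2\epsilon\rho\le R_*$, the output satisfies
$$\|\hat\theta-\theta^*\|_G\le R_*=26400\,\kappa^6(\sigma_G+\rho/\alpha).\qquad∎$$

## C. Proof of Corollary 4.2

**Step 1: The Signs and the Group.** Write $\xi_i=Q_i(U_i)$. Here $Q_i$ is the quantile function of the noise given the feature and the component, and the $U_i$ are independent uniform variables. A zero median means that $Q_i\le0$ on $(0,\frac12)$ and $Q_i\ge0$ on $(\frac12,1)$. So $s_i=\operatorname{sign}(U_i-\frac12)$ satisfies $s_i\xi_i\ge0$.

Let $G$ consist of the samples from the Gaussian component with $|U_i-\frac12|\le\gamma$. The signs are independent of $G$ and of all features. We have $\sigma_G\le\omega(\gamma)$. A Chernoff bound gives $|G|\ge\pi\gamma n\ge\epsilon n$ with probability at least $0.99$. Given $G$, its features are i.i.d. $\mathcal N(\mu,\Sigma)$.

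**Step 2: Regularity.** After restricting to the span of the component and changing coordinates, we may assume that $\mu\mu^\top+\Sigma=I$. For even $j$,
$$\mathbb E\langle x,v\rangle^j=\sum_l\binom j{2l}(2l-1)!!\,\langle\mu,v\rangle^{j-2l}(v^\top\Sigma v)^l\preceq(j-1)!!\,\|v\|^j,$$
because $\binom j{2l}(2l-1)!!\le(j-1)!!\binom{j/2}l$. Applying this to the coordinates and using Minkowski's inequality gives $\mathbb E\|x\|^{2j}\le(2jd)^j$.

The empirical $j$-th moment tensor of $G$ thus has expected squared Frobenius error at most $(2jd)^j/|G|$. With probability at least $0.97$, the error is at most $1/2$ for each $j\in\{2,4,k\}$. Flattening the error tensor to a square matrix shows that its form lies between $-\frac12\|v\|^j$ and $\frac12\|v\|^j$ in the order $\preceq$. Consequently $\|v\|^2\preceq2\|v\|_G^2$, and for $j\in\{4,k\}$,
$$\frac1{|G|}\sum_{i\in G}\langle\bar x_i,v\rangle^j\preceq j^{j/2}\|v\|^j\preceq(2j)^{j/2}\|v\|_G^j .$$
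So $G$ is $(\sqrt8,\sqrt{2k})$-regular, and $\mathrm{err}\le\sqrt2\,\|\hat\theta-\theta^*\|_G$.

**Step 3: The Rate.** Theorem 4.1, applied conditionally on $G$ and the features, gives the first bound. For (7), choose the point of the allowed range that is nearest to $\sqrt{\rho/(\pi\sigma)}$. ∎

## D. Proof of Proposition 5.1

Let the second component have $x=0$. Let the Gaussian component have $\mathbb Ex^2=a^2$, and put $u=Ba$. We compare $\theta^*=B$ with $\theta^*=-B$.

Suppose that the two samples can be coupled so that converting the first into the second uses, in expectation, at most a quarter of one of the budgets in (1). By Markov's inequality, the adversary can make the conversion with probability at least $3/4$. On identical data, any output has error at least $u$ in one of the two models. So in one model the error is at least $u$ with probability at least $3/8$.

**Case 1: Contamination.** Take $x=a$ on the Gaussian component. The label laws $\mathcal N(\pm u,\sigma^2)$ have total variation distance at most $u/\sigma$. A maximal coupling changes an expected fraction of at most $\pi u/\sigma$ of the samples. Thus $u=\sigma\epsilon/(4\pi)$ is allowed.

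**Case 2: Perturbation.** Take $x\sim\mathcal N(0,a^2)$. In both models $y\sim\mathcal N(0,V)$ on this component, where $V=u^2+\sigma^2$. Moreover, $x=\pm(Ba^2/V)y+z$, where $z$ is independent of $y$ and has the same law in both models. Switching the sign costs $2u^2|y|/V$. The expected cost per sample is at most
$$2\pi u^2/\sqrt V\le2\pi\min\{u,u^2/\sigma\}.$$
Thus $u=\max\{\rho/(8\pi),\sqrt{\sigma\rho/(8\pi)}\}$ is allowed. ∎

## E. Proof of Theorem 5.2

We follow the hidden-direction method of Diakonikolas et al. (2017; 2019), with Legendre moment corrections as in Diakonikolas et al. (2022). The final count follows Szörényi (2009). Constants $C_k$ depend only on $k$.

**Step 1: The Clean Design.** Let $\varphi$ and $\nu$ be the standard normal and logistic densities, and let $u_m$ be the uniform density on $[-m,m]$. Let $P_0,\dots,P_k$ be the Legendre polynomials, orthonormal under $u_1$. For a signed density $D$, define
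$$\Pi_mD(t)=u_m(t)\sum_{j=0}^kP_j(t/m)\int P_j(s/m)D(s)\,ds .$$
The moments of $\Pi_mD$ and $D$ agree up to order $k$.

For $m\ge1$, the function $\Pi_1u_m$ is even, supported on $[-1,1]$, and bounded by $C_km^k$. Take $m=a_k\epsilon^{-1/k}$ with $a_k$ small enough that
$$f\triangleq\varphi-\epsilon\,\Pi_1u_m\quad\text{satisfies}\quad0.99\,\varphi\le f\le1.01\,\varphi .$$
We have $m\ge1$ once $c_k$ is small enough. The function $f$ is even and has mass $1-\epsilon$, and $f+\epsilon u_m$ matches the moments of $\varphi$ up to order $k$.

**Step 2: The Outliers.** Put $\beta=c_k\epsilon^{1-1/k}\le1$ and $D_y(t)=f(t)[\nu(y-\beta t)-\nu(y)]$. The logistic density satisfies $|\nu'|\le\nu$ and $|\nu''|\le\nu$. Taylor's theorem and the evenness of $f$ give
$$|D_y(t)|\le\beta|t|e^{|t|}f(t)\nu(y),\qquad\Big|\int D_y\Big|\le C\beta^2\nu(y).$$
Since $|P_j(s/m)-P_j(0)|\le C_k(1+|s|^k)/m$, we obtain, for small enough $c_k$,
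$$|\Pi_mD_y(t)|\le C_k(\beta^2+\beta/m)\,u_m(t)\nu(y)\le\epsilon\,u_m(t)\nu(y).$$
Define
$$\psi(t,y)=f(t)\nu(y-\beta t)+\big[\epsilon\,u_m(t)\nu(y)-\Pi_mD_y(t)\big].$$
The bracket is nonnegative and has mass $\epsilon$, since $\iint D_y=0$. For every $y$, the moments of $\psi(\cdot,y)$ up to order $k$ equal those of $(f+\epsilon u_m)\nu(y)$, and hence those of $\varphi\,\nu(y)$.

For a unit vector $v$, draw $(\langle x,v\rangle,y)$ from $\psi$, and let $x$ be independently standard Gaussian on $v^\perp$. The two terms of $\psi$ give a mixture $(1-\epsilon)\mathbb P_v+\epsilon\mathbb O_v$ that satisfies (i) with $\theta_v=\beta v$.

**Step 3: Counting Queries.** Let $1+g_v$ be the density of this mixture relative to $\mathbb P_0=\mathcal N(0,I_d)\otimes\nu$. Since $\psi/(\varphi\nu)\le1.01e^{|t|}+2\epsilon u_m/\varphi$, the quantity $\chi^2=\mathbb E_0g_v^2$ is finite, and it does not depend on $d$. For each $y$, the Hermite expansion of $g_v$ in $\langle x,v\rangle$ has no terms of degree at most $k$. Therefore
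$$|\mathbb E_0g_vg_{v'}|\le\chi^2|\langle v,v'\rangle|^{k+1}.$$

By concentration on the sphere, there are $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with pairwise $|\langle v,v'\rangle|\le d^{-1/4}$. These index our family. Fix a query $h$, put $\eta=d^{-k/8}$, and let $W$ be the set of $v$ with $\mathbb E_0hg_v>\eta$. If $W$ is nonempty, Cauchy–Schwarz applied to the average of $g_v$ over $W$ gives
$$\eta^2\le\chi^2\big(1/|W|+d^{-(k+1)/4}\big).$$
For large $d$, this implies $|W|\le2\chi^2d^{k/4}$. The same holds for $-h$.

Let the oracle answer $\mathbb E_0h$ whenever that answer is within tolerance, and fix the algorithm's random bits. After $Q$ queries, all but $4\chi^2d^{k/4}Q$ members of the family produce the same transcript and the same output. Distinct vectors $\theta_v$ are more than $\beta$ apart, so this output is within $\beta/2$ of at most one of them. Success with probability $2/3$ for a uniformly random $v$ therefore requires $Q\ge e^{\Omega(\sqrt d)}$. ∎
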